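\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{Lower Bounds for Forward-Backward Greedy Algorithms with SVD Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CoGEnT algorithm of Rao, Shah, and Wright adds two steps to the conditional gradient method. An enhancement step reoptimizes the coefficients, and a backward step, in matrix problems, replaces the atoms by a truncated singular value decomposition. The error after $T$ iterations is $O(1/T)$. We show that this rate is attained asymptotically on fixed, well-posed problems. Take any nuclear-norm-constrained least-squares problem whose solution is unique and strictly complementary, has nonzero gradient, and has rank at least two. If enhancement consists of a bounded number of projected gradient steps with standard step sizes, the error is $\Theta(1/T)$ from all but a fraction $O(\varepsilon^{1/4})$ of the $\varepsilon$-optimal starting points. Exact enhancement does not remove the obstruction. For $2\times2$ denoising with a rank-two solution and generic data, we find the positive limit of $T$ times the error on an open set of initial atoms. With norm-preserving truncation, the order $1/T$ extends to an open set of rank-two warm starts on every problem above whose solution has rank two and distinct singular values. With exact enhancement and no backward step, convergence on these problems is linear.
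\end{abstract}

\section{Introduction}

Conditional gradient (CG) methods \cite{fw} build a solution one atom at a time, and tend to collect more atoms than the solution needs. CoGEnT \cite{rsw} addresses this by following each CG step with an \emph{enhancement} of the coefficients and a \emph{truncation} of the basis. For low-rank matrix problems, truncation uses the singular value decomposition (SVD) of the iterate. Theorems III.1 and III.2 of \cite{rsw} bound the error by $O(1/T)$, for exact and inexact atom selection. Their proofs credit all progress to the CG step, so one might expect a finer analysis to give a better rate on well-posed problems. We show that it cannot. Our results assume the nondegeneracy conditions of Section~\ref{sec:prelim}.

\begin{itemize}
\item \textbf{Every problem of rank at least two is a hard instance.} With boundedly many projected gradient steps per enhancement, as suggested in \cite{rsw}, the error is $\Theta(1/T)$ from nearly all accurate warm starts. This holds for every admissible choice of atoms (Theorem~\ref{thm:main}).
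\item \textbf{Exact enhancement is not a cure.} With a truncation that preserves the nuclear norm, the rate $1/T$ persists in every rank $r\ge2$ for a suitable inexact oracle. In rank two, with distinct singular values, it persists for the exact oracle on an open set of rank-two starts (Theorem~\ref{thm:exact}).
\item \textbf{The constant is explicit in the smallest case.} With every subproblem solved exactly, CoGEnT projects $\diag(3,2)$ onto the nuclear-norm ball of radius $2$ with error asymptotic to $0.18/T$, from an open set of initial atoms (Theorem~\ref{thm:two}).
\end{itemize}
In the last example the backward step never moves the iterate. It only rewrites three atoms as two. This alone raises the number of iterations needed for accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ to $\Theta(1/\varepsilon)$.

\subsection{Preliminaries and Notation}\label{sec:prelim}

The atoms are the matrices $uv^T\in\R^{m\times n}$ with $u,v$ unit vectors, and $N:=\min(m,n)$. We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms. For a linear map $\Phi$, such as the sampling operator of matrix completion, the problem is
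\begin{equation}\label{eq:prob}
\min_X\ f(X):=\tfrac12\|y-\Phi X\|^2\quad\text{s.t.}\quad\|X\|_*\le\tau .
\end{equation}
For feasible $X$, define the error, the negative gradient, and the duality gap by
\[
e(X):=f(X)-f^*,\qquad R(X):=-\nabla f(X),\qquad g(X):=\tau\|R(X)\|_2-\la R(X),X\ra\ \ge\ e(X).
\]
Their values at the iterate $X_t$ are $e_t,R_t,g_t$.

We call \eqref{eq:prob} \emph{nondegenerate of rank $r$} if it has a unique solution $X^*$, of rank $r$, and the largest singular value $\lambda$ of $R^*:=R(X^*)$ is positive and has multiplicity exactly $r$. The multiplicity condition is strict complementarity. When $\Phi$ is the identity, almost every data matrix outside the ball gives a nondegenerate problem. If $X^*=U\Sigma V^T$ is the thin SVD, the \emph{misalignment} of $X$ is the seminorm $\ell(X)$ given by
\[
\ell(X)^2:=\|U^TXV-V^TX^TU\|^2+\|(I-UU^T)XV\|^2+\|U^TX(I-VV^T)\|^2 .
\]
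It vanishes on the face of the ball that contains $X^*$ in its relative interior.

\subsection{Past Work: Rates for Conditional Gradient Methods}

Canon and Cullum \cite{cc} showed that plain CG on a polytope can have error above $1/T^{1+\delta}$ infinitely often, for every $\delta>0$. Away steps and full correction remove that obstruction \cite{gm,lj}. The $\Omega(1/T)$ bounds of Jaggi \cite{jaggi} and Lan \cite{lan} cover corrective methods, but only while $T$ is below the dimension. Pokutta \cite{pok} obtains the order $1/T$ at every iteration on a single set, which is infinite-dimensional. On strongly convex sets there are $\Omega(1/T^2)$ bounds for plain CG \cite{halbey} and, at a finite horizon, for fully corrective CG \cite{t4}.

For matrix problems, the in-face steps of Freund, Grigas, and Mazumder \cite{fgm} reduce the rank while keeping the $O(1/T)$ guarantee. On the spectrahedron, under assumptions like ours, linear convergence is known for plain CG in rank one \cite{g1}, for methods that compute several eigenvectors at once \cite{ding}, and for Garber's method with pairwise steps \cite{g2}. The closest negative result is Garber's $3\times3$ example \cite[Sec.~2.2]{g3}. It has a rank-one optimum, and points of error $\varepsilon$ at which no away step is possible and a CG step gains only $\Theta(\varepsilon^2)$. That example concerns one iteration on one problem. Our bounds concern whole runs, apply to all nondegenerate problems of the stated ranks, and allow reoptimization of the coefficients.

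\subsection{The Mechanism}

An iterate with error $e$ typically has misalignment of order $\sqrt e$. An SVD discards the variation among the collected atoms, and reweighting singular pairs cannot rotate them. Rotation must come from the new atom, whose weight is of order $e$. About $1/e$ iterations are therefore needed to halve the misalignment. Bounding step lengths by the decrease in $f$ goes back to \cite{cc}, and the separation of misalignment from in-face error is used for upper bounds in \cite{g2}.

Exact enhancement could escape this argument by exchanging an old atom for a nearly identical new one. We show that, in rank two, its own optimality conditions keep the next atom away from both singular pairs.

\subsection{Outline of the Paper}

Section~\ref{sec:alg} fixes the details of the algorithm. Section~\ref{sec:res} states the general results, and Section~\ref{sec:two} treats $2\times2$ denoising. All proofs are in the appendix.

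\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} combines Algorithms 1 and 3 of \cite{rsw}. We run it without a stopping test. We also allow warm starts, of which the single-atom start of \cite{rsw} is a special case. The oracle is \emph{exact} if $\omega=0$.

\begin{algorithm}[!ht]
\caption{CoGEnT with SVD truncation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta\in(0,1/2]$, $\omega\in[0,1)$, and a feasible $X_0$ represented by its SVD.
\FOR{$t=0,1,2,\dots$}
\STATE \textbf{Forward:} Append an atom $a_{t+1}$ with $\la R_t,\tau a_{t+1}-X_t\ra\ge(1-\omega)g_t$, and minimize $f$ on the segment $[X_t,\tau a_{t+1}]$.
\STATE \textbf{Enhancement:} Reduce $h(c):=f(\sum_ac_aa)$ over $\{c\ge0,\ \sum_ac_a\le\tau\}$, obtaining $\tilde X_{t+1}$.
\STATE \textbf{Backward:} For each $1\le k\le N$ smaller than the size of the enlarged basis, form a candidate from the $k$ leading singular pairs of $\tilde X_{t+1}$. Accept the candidate with the least $k$ whose objective is at most $\eta f(X_t)+(1-\eta)f(\tilde X_{t+1})$. If there is none, keep $\tilde X_{t+1}$ and its basis. The result is $X_{t+1}$.
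\ENDFOR
\end{algorithmic}
\end{algorithm}

Enhancement is \emph{exact} if it minimizes $h$. It is \emph{bounded} if it takes between $1$ and $K$ projected gradient steps $c\mapsto c^+$, with step sizes in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$, each satisfying
\begin{equation}\label{eq:armijo}
h(c)-h(c^+)\ge\kappa\la\nabla h(c),c-c^+\ra
\end{equation}
for a fixed $\kappa>0$. This covers the constant step $1/((N+1)\|\Phi^T\Phi\|_2)$, and backtracking from a fixed trial step.

Truncation is \emph{plain} if the coefficients of a candidate are the singular values, as in \cite{rsw}. It is \emph{rescaled} if they are multiplied by a common factor so as to preserve the nuclear norm. Both are instances of \cite[Algorithm 3]{rsw}.

We call $t$ an \emph{SVD time} if $t=0$ or $X_t$ is an accepted candidate. Once the enlarged basis has $N+1$ atoms, the candidate $k=N$ equals $\tilde X_{t+1}$ and passes the test. Consecutive SVD times therefore differ by at most $N$.

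\section{Convergence Results}\label{sec:res}

The first result applies to either truncation and to every admissible oracle.

\begin{theorem}\label{thm:main}
Let \eqref{eq:prob} be nondegenerate of rank $r\ge2$, and let enhancement be bounded. There are positive constants $\varepsilon_0,c_1,C_1,C_2,C_3$, depending only on the problem and the parameters of the algorithm, with the following properties.
\begin{enumerate}
\item[(a)] If at some SVD time $t$ we have
\begin{equation}\label{eq:entry}
e_t\le\varepsilon_0\qquad\text{and}\qquad\ell(X_t)>C_1e_t^{3/4},
\end{equation}
then $c_1/T\le f(X_T)-f^*\le C_2/T$ for all sufficiently large $T$. Every other run converges linearly.
\item[(b)] For $0<\varepsilon\le\varepsilon_0$, a uniformly random $X_0$ in $\{X:\|X\|_*\le\tau,\ e(X)\le\varepsilon\}$ satisfies \eqref{eq:entry} at $t=0$ with probability at least $1-C_3\varepsilon^{1/4}$.
\end{enumerate}
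\end{theorem}

Exceptional runs exist. For example, a denoising run whose data and atoms are all diagonal has $\ell(X_t)=0$ throughout. We turn next to exact enhancement.

\begin{theorem}\label{thm:exact}
Let \eqref{eq:prob} be nondegenerate of rank $r\ge2$, and let enhancement be exact. Suppose that truncation is rescaled, or that $r=N$.
\begin{enumerate}
\item[(a)] For every $\omega\in(0,1)$ there is an admissible rule for choosing atoms under which the conclusions of Theorem~\ref{thm:main} hold.
\item[(b)] Suppose that the oracle is exact, $r=2$, and the two nonzero singular values of $X^*$ differ. Then $f(X_T)-f^*=\Theta(1/T)$ for all $X_0$ in a relatively open set of feasible rank-two matrices whose closure contains $X^*$.
\end{enumerate}
\end{theorem}

For comparison, we record that the slow rate depends both on $r\ge2$ and on the backward step. Part (a) below is the analogue of \cite{g1}. Results related to part (b) appear in \cite{lj,bredies}.

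\begin{proposition}\label{prop:lin}
Let \eqref{eq:prob} be nondegenerate of rank $r$. The error converges linearly to zero if (a) $r=1$, or if (b) the oracle and the enhancement are exact and the backward step is omitted.
\end{proposition}

\section{An Explicit Example: $2\times2$ Denoising}\label{sec:two}

Let $f(X)=\frac12\|Y-X\|^2$, where $Y=\diag(Y_1,Y_2)$ and $0<Y_1-Y_2<\tau<Y_1+Y_2$. This problem is nondegenerate of rank two, and $f$ has condition number one.

\begin{theorem}\label{thm:two}
Run Algorithm~\ref{alg} on this problem with the exact oracle, exact enhancement, either truncation, and any $\eta\in(0,1/2]$. Then
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}T\,\big(f(X_T)-f^*\big)=\frac{\tau^2}{8}\left(1-\frac{\tau}{Y_1+Y_2}\right)^2
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] The start is arbitrary, and $|(X_t)_{12}|\ne|(X_t)_{21}|$ for all large $t$.
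\item[(b)] We have $(Y_1+Y_2)(\tau+Y_1-Y_2)\ne2\tau^2$, and $X_0=\tau(\cos\phi,\sin\phi)^T(\cos\phi',\sin\phi')$ with $\phi,\phi'$ distinct, positive, and sufficiently small.
\end{enumerate}
\end{theorem}

On this problem the constant $\bar C$ of \cite[Theorem III.1]{rsw} tends to $8\tau^2$ as $\eta\to0$. The limit \eqref{eq:limit} tends to $\tau^2/8$ as $Y_1+Y_2$ grows. Thus that bound cannot be uniformly improved by more than a factor of $64$, even asymptotically and even for $2\times2$ matrices.

\section{Conclusion}

The $O(1/T)$ guarantee for CoGEnT with SVD truncation and bounded enhancement gives the typical local rate on nondegenerate problems of rank at least two. With exact enhancement, the SVD step can be the sole cause of that rate. We have not determined the probability that a random single-atom start reaches \eqref{eq:entry}. We also leave open the case of an exact oracle with exact enhancement in rank $r\ge3$, and the case $\nabla f(X^*)=0$, which includes noiseless exact recovery.

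\appendix[Proofs]

We scale to $\tau=1$, except in the last subsection. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the problem and the parameters. Local estimates are asserted for errors below a threshold $\varepsilon_0$, which we reduce finitely many times.

\subsection{Local Estimates}

Optimality gives $\|X^*\|_*=1$ and $\la R^*,X^*\ra=\lambda$. We can therefore choose orthonormal coordinates in which
\[
X^*=\diag(\Sigma,0),\qquad R^*=\diag(\lambda I_r,R_\perp),\qquad\|R_\perp\|_2<\lambda .
\]
Split matrices into blocks $X^{11},X^{12},X^{21},X^{22}$ and vectors as $u=(u',u'')$, with $u'\in\R^r$. Some blocks may be empty. Let $\F:=\{\diag(M,0):M=M^T\}$, and let $\A^*$ be the set of atoms $\diag(\xi\xi^T,0)$.

The map $\Phi$ is injective on $\F$. Indeed, if $H\in\F$ and $\Phi H=0$, then $\lambda\operatorname{tr}H^{11}=\la R^*,H\ra=0$. So $X^*+sH$ is a solution for small $s$, and uniqueness gives $H=0$.

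For an atom $a=uv^T$, put $\delta(a)^2:=|u'-v'|^2+|u''|^2+|v''|^2=2(1-\la u',v'\ra)$. Since $\la R^*,a\ra=\lambda\la u',v'\ra+u''^TR_\perp v''$, we have
\begin{equation}\label{eq:delta}
\lambda-\la R^*,a\ra\asymp\delta(a)^2,\qquad\ell(a)\lesssim\operatorname{dist}(a,\A^*)\lesssim\delta(a).
\end{equation}
Expanding $f$ at $X^*$ shows that every feasible representation $X=\sum c_aa$ satisfies
\begin{equation}\label{eq:split}
e(X)=\lambda\Big(1-\sum c_a\Big)+\sum c_a\big(\lambda-\la R^*,a\ra\big)+\tfrac12\|\Phi(X-X^*)\|^2 .
\end{equation}
All terms on the right are nonnegative.

\begin{lemma}\label{lem:geo}
Let $X=\sum\sigma_ia_i$ be the SVD of a feasible matrix with small error $e$, and let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $R(X)$. Then:
\begin{enumerate}
\item[(i)] $\|X-X^*\|\lesssim\sqrt e$, and hence $\ell(X)$, $g(X)$, and $\|R(X)-R^*\|$ are $O(\sqrt e)$;
\item[(ii)] $\delta(a_i)\lesssim\ell(X)$ for $i\le r$, $\delta(a_i)\ge1$ for $i>r$, and $\ell(a_i)\lesssim\sqrt e$ for all $i$;
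\item[(iii)] $1-\sum_{i\le r}\sigma_i\lesssim e$ and $\mu_1-\mu_r\lesssim g(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:delta}, \eqref{eq:split}, and Cauchy--Schwarz, $\operatorname{dist}(X,\F)\lesssim\sum\sigma_i\delta(a_i)\lesssim\sqrt e$. Also $\|\Phi(X-X^*)\|\le\sqrt{2e}$. Injectivity on $\F$ gives (i). In particular, $\sigma_r\gtrsim1$.

Let $a_i=uv^T$ with $i\le r$, so that $Xv=\sigma_iu$ and $X^Tu=\sigma_iv$. Since $X^{22}$ is small, the lower blocks of these equations give $|u''|+|v''|\lesssim\ell(X)$. Subtracting the upper blocks gives $(M+\sigma_iI)(u'-v')=O(\ell(X))$, where $M\succ0$ is the symmetric part of $X^{11}$. Hence $\delta(a_i)\lesssim\ell(X)$. The leading $r$ singular vectors on each side thus span a space within $O(\sqrt e)$ of the first $r$ coordinates. By orthogonality, every later pair has $|u'|+|v'|\lesssim\sqrt e$. This gives the rest of (ii).

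The first bound in (iii) follows from (ii) and \eqref{eq:split}. For the second, Ky Fan's inequality $\sum_{i\le r}\la R(X),a_i\ra\le\sum_{i\le r}\mu_i$ gives
\[
g(X)\ge\sum_{i\le r}\sigma_i\big(\mu_1-\la R(X),a_i\ra\big)\ge\sigma_r(\mu_1-\mu_r).\qedhere
\]
\end{proof}

Put $\Delta_t:=f(X_t)-f(\tilde X_{t+1})$. The gaps are bounded, so the line search and the acceptance test give, at every iteration,
\begin{equation}\label{eq:descent}
e_t^2\le g_t^2\lesssim\Delta_t\le2(e_t-e_{t+1}).
\end{equation}
This yields $e_T=O(1/T)$, as in \cite{rsw}.

\begin{lemma}\label{lem:fwd}
If $e_t$ is small, then $\delta(a_{t+1})\lesssim\sqrt{g_t}$. If also $r\ge2$, the line search changes the coefficients by $O(\sqrt{\Delta_t})$.
\end{lemma}

\begin{proof}
Let $a=a_{t+1}$, and let $a^*$ be a nearest point of $\A^*$. Since $\la R_t,a-X_t\ra\ge0$, we have $\la R_t,a^*-a\ra\le g_t$. Hence
\[
\delta(a)^2\lesssim\la R^*,a^*-a\ra\lesssim g_t+\sqrt{e_t}\,\delta(a),
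\]
which proves the first claim. If $r\ge2$, then $X^*\notin\A^*$, so injectivity and compactness give $\|\Phi(a-X_t)\|\gtrsim1$. An optimal step $\gamma$ decreases $f$ by at least $\frac12\gamma^2\|\Phi(a-X_t)\|^2$. Thus $\gamma\lesssim\sqrt{\Delta_t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\bar c$ and $\tilde c$ be the coefficients before and after enhancement. We use only two properties of that step:
\begin{equation}\label{eq:E}
\|\tilde c-\bar c\|\lesssim\sqrt{\Delta_t},\qquad h(\bar c)-h(c')\lesssim\Delta_t+\|c'-\bar c\|^2\quad\text{for all feasible }c'.
\end{equation}
A projected gradient step of size $\alpha$ satisfies $\la\nabla h(c),c-c^+\ra\ge\|c-c^+\|^2/\alpha$. With \eqref{eq:armijo}, this gives the first property. The point $c^+$ minimizes $\la\nabla h(c),\cdot\ra+\|\cdot-c\|^2/(2\alpha)$ over feasible coefficients. By convexity, then,
\[
\la\nabla h(c),c-c^+\ra\ge h(c)-h(c')-\|c'-c\|^2/(2\alpha).
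\]
Applying this to the first step gives the second property.

\begin{lemma}\label{lem:key}
Let $s<s'$ be consecutive SVD times, with $e_s$ small, and put $D:=e_s-e_{s'}$. Then
\[
|\ell(X_{s'})-\ell(X_s)|\lesssim D^{3/4},\qquad e_s\lesssim\ell(X_s)^2+D .
\]
\end{lemma}

\begin{proof}
For $s\le t<s'$, \eqref{eq:descent} gives $\Delta_t\lesssim D$ and $e_t\le g_t\lesssim D^{1/2}$. Each atom used in these iterations is a singular pair of $X_s$ or was selected during them. By Lemmas~\ref{lem:geo} and~\ref{lem:fwd}, each has $\ell(a)\lesssim D^{1/4}$. There are at most $N$ iterations and $N+1$ atoms, so Lemma~\ref{lem:fwd} and \eqref{eq:E} bound the total change in the coefficients by $O(D^{1/2})$. Hence $\ell(\tilde X_{s'}-X_s)\lesssim D^{3/4}$.

The accepted candidate has error at most $e_s$, so it keeps at least $r$ singular pairs. By Lemma~\ref{lem:geo}, the discarded pairs have total weight $O(e_s)$ and misalignment $O(\sqrt{e_s})$ each, and any rescaling factor is $1+O(e_s)$. Truncation therefore changes $\ell$ by $O(e_s^{3/2})=O(D^{3/4})$. This proves the first bound.

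For the second, write $X_s=\sum\sigma_ia_i$ and $\ell=\ell(X_s)$, and let $Z:=\sum_{i\le r}\sigma_ia_i/\sum_{i\le r}\sigma_i$. The coefficients of $Z$ are within $O(e_s+\sqrt D)=O(\sqrt D)$ of $\bar c$. By \eqref{eq:E},
\begin{equation}\label{eq:eZ}
e_s\le e(Z)+O(D).
\end{equation}
Replace each $a_i$ in $Z$ by a nearest point of $\A^*$, and write the result as $X^*+H$. Then $H\in\F$ has trace zero, and
\[
\|Z-X^*-H\|\lesssim\ell,\qquad\|X_s-X^*-H\|\lesssim\ell+e_s .
\]
If $H\ne0$, the matrix $X^*-\sigma_r(X^*)H/\|H\|$ is feasible. Using $\la R_s,X^*-X_s\ra\ge0$ and $\la R^*,H\ra=0$, we obtain
\[
\frac{g_s\|H\|}{\sigma_r(X^*)}\ge\la R^*-R_s,H\ra=\la\Phi(X_s-X^*),\Phi H\ra\ge\|\Phi H\|^2-O(\ell+e_s)\|H\|.
\]
Thus $\|H\|\lesssim g_s+\ell$. Now \eqref{eq:split} gives $e(Z)\lesssim\ell^2+g_s^2\lesssim\ell^2+D$, and \eqref{eq:eZ} completes the proof.
\end{proof}

\emph{Part (a).} Let $E_j$ and $\ell_j$ be the error and misalignment at the $j$th SVD time, counting from $j=0$, and put $D_j:=E_j-E_{j+1}$. There is $C_0\ge1$ such that, whenever $E_j\le\varepsilon_0$,
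\[
|\ell_{j+1}-\ell_j|\le C_0D_j^{3/4},\qquad E_j\le C_0(\ell_j^2+D_j),\qquad\ell_j^2\le C_0E_j .
\]
Put $\rho:=1/(2C_0)$ and $C_1:=C_0/(1-(1-\rho)^{3/4})$. Call $j$ \emph{fast} if $\ell_j^2\le\rho E_j$. For a fast index, $E_{j+1}\le(1-\rho)E_j$. If \eqref{eq:entry} never holds, every large $j$ is fast, and the run converges linearly.

Suppose that \eqref{eq:entry} holds at index $j_0$. If all $j\ge j_0$ were fast, then, since $\ell_j\to0$, we would have
\[
\ell_{j_0}\le C_0\sum_{j\ge j_0}E_j^{3/4}\le C_1E_{j_0}^{3/4},
\]
a contradiction. So some $j_1\ge j_0$ is not fast. We claim that
\begin{equation}\label{eq:inv}
\ell_j^2\ge\rho E_j/2>0\qquad\text{for all }j\ge j_1 .
\end{equation}
This holds at $j_1$. If it holds at $j$, then $C_0D_j^{3/4}\lesssim\varepsilon_0^{1/4}\ell_j$. For small $\varepsilon_0$ we get $\ell_{j+1}^2\ge(1-\rho)\ell_j^2>0$, and so $E_{j+1}>0$. If $j$ is fast, it follows that $\ell_{j+1}^2\ge(1-\rho)\rho E_j/2\ge\rho E_{j+1}/2$. Otherwise, $\ell_{j+1}^2\ge(1-\rho)\rho E_j\ge\rho E_{j+1}/2$. This proves \eqref{eq:inv}.

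H\"older's inequality gives $|\ell_{j+M}-\ell_j|\le C_0(ME_j)^{1/4}E_j^{1/2}$. By \eqref{eq:inv}, there are $b,b'>0$, depending only on $C_0$, such that for $j\ge j_1$,
\begin{equation}\label{eq:plateau}
ME_j\le b\quad\Longrightarrow\quad\ell_{j+M}\ge\ell_j/2\quad\Longrightarrow\quad E_{j+M}\ge b'E_j .
\end{equation}
We may assume $\varepsilon_0\le b$. For large $T$, let $j>j_1$ be the first index with $E_j\le b/T$. If $j>T$, then $E_T>b/T$. Otherwise, apply \eqref{eq:plateau} at $j$ with $M=T-j$, and at $j-1$ with $M=1$, to get
\[
E_T\ge b'E_j\ge b'^2E_{j-1}>b'^2b/T .
\]
The $T$th SVD time is at least $T$, so $e_T\ge E_T$. This proves (a).

\emph{Part (b).} The linear functional $\psi(X):=X_{12}-X_{21}$, a difference of two entries, satisfies $|\psi|\le\ell$. Let $Q_\theta$ rotate the first two coordinates by $\theta$. Then $|\psi(Q_\theta X^*)|\asymp|\theta|$ for small $\theta$, while \eqref{eq:split} gives $e(Q_\theta X^*)\lesssim\theta^2$. On the convex body in (b), $\psi$ therefore ranges over an interval of length $W\gtrsim\sqrt\varepsilon$.

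The body contains the two cones whose base is any given level section of $\psi$ and whose apexes minimize and maximize $\psi$. Comparing volumes shows that the density of $\psi(X_0)$ is at most $mn/W$. Failure of \eqref{eq:entry} forces $|\psi(X_0)|\le C_1\varepsilon^{3/4}$, which has probability $O(\varepsilon^{1/4})$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

We first show that, at small error, the backward step accepts $k=r$. Candidates with $k<r$ are far from $X^*$ and fail. The enlarged basis has more than $r$ atoms, so $k=r$ is a candidate. If $r=N$, it equals $\tilde X_{t+1}$. Otherwise rescaling moves some weight $\nu=O(e_t)$ from atoms with $\la R(\tilde X_{t+1}),a\ra\le\|R_\perp\|_2+o(1)$ to atoms for which this product is $\lambda+o(1)$. The change in $f$ is at most $-\nu(\lambda-\|R_\perp\|_2-o(1))+O(\nu^2)\le0$, so the candidate passes.

\emph{Part (a).} Let $(u^1,v^1)$ and $(u^2,v^2)$ be the leading singular pairs of $R_t$, and put
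\[
a(\theta):=(u^1\cos\theta+u^2\sin\theta)(v^1\cos\theta+v^2\sin\theta)^T .
\]
Then $\la R_t,a(\theta)\ra=\mu_1-(\mu_1-\mu_2)\sin^2\theta$. By Lemma~\ref{lem:geo}(iii), there is a fixed $\theta>0$ such that $a(0)$ and $a(\theta)$ are both admissible at small error, and $d_0:=\|a(0)-a(\theta)\|\le1/2$. The singular pairs $a_i$ of $X_t$ are at mutual distance $\sqrt2$. So one of $a(0),a(\theta)$ is at distance at least $d_0/3$ from every $a_i$. Select that atom when the error is small, and use the exact oracle otherwise.

It remains to verify \eqref{eq:E} at an SVD time with small error. The second property is immediate. For the first, the atoms $a_1,\dots,a_r,a_{t+1}$ are within $o(1)$ of elements of $\A^*$ generated by an orthonormal basis of $\R^r$ and by a unit vector bounded away from all its axes. These elements are uniformly linearly independent, and so are their images under $\Phi$. The other atoms have total weight $O(e_t)$ both before and after enhancement, by \eqref{eq:split}. Exact minimization gives $\frac12\|\Phi\sum(\tilde c_a-\bar c_a)a\|^2\le\Delta_t$. Hence $\|\tilde c-\bar c\|\lesssim\sqrt{\Delta_t}+e_t\lesssim\sqrt{\Delta_t}$, and the proof of Theorem~\ref{thm:main} applies.

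\emph{Notation for part (b).} Identify the atom $uv^T$ with the unit vector $x=(u;v)/\sqrt2$, up to sign. For $X$ near $X^*$ and $R=R(X)$, put
\[
\mathcal R:=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},\qquad S(x):=x^T(\mu_1I-\mathcal R)x .
\]
For an atom, $S(x)=\mu_1-\la R,uv^T\ra$. The exact oracle returns a top eigenvector $p$ of $\mathcal R$. Let $P$ project onto the top $r$ eigenvectors, and let $B:=((\mu_1I-\mathcal R)(I-P))^{1/2}$. By strict complementarity the top $r$ eigenvalues are separated from the rest, so $P$ and $B$ are Lipschitz functions of $X$.

Now let $r=2$, let $q$ be the second eigenvector, and put $\beta:=\mu_1-\mu_2\lesssim g$. Then
\begin{equation}\label{eq:S}
S(x)=\beta\la x,q\ra^2+|Bx|^2 .
\end{equation}
For $X$ of rank two, let $x_1,x_2$ represent its singular pairs $a_1,a_2$. These orthonormal vectors are Lipschitz in $X$, since the singular values of $X^*$ differ. At $X^*$ they span the range of $P$. Hence $|(I-P)x_i|+|Bx_i|\lesssim\sqrt e$. Define
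\[
k:=\la p,x_1\ra^2-\la p,x_2\ra^2,\qquad d:=|Bx_1|^2-|Bx_2|^2 .
\]
By \eqref{eq:S},
\begin{equation}\label{eq:kd}
S(x_1)-S(x_2)=d-\beta k+O(\beta e).
\end{equation}
Call a feasible rank-two matrix $X$ with $0<e<\varepsilon_0$ \emph{trapped} if
\[
\text{(T1) }\ g<\Lambda e,\qquad\text{(T2) }\ |S(x_1)-S(x_2)|+1-\|X\|_*<e^{5/4},\qquad\text{(T3) }\ \beta>e/2,\ \ |k|<4/5 .
\]
These are open conditions. We show that, for every large $\Lambda$ and correspondingly small $\varepsilon_0$, the successor $X^+$ of a trapped matrix is trapped. Quantities at $X^+$ carry a superscript $+$. Constants may depend on $\Lambda$ unless we say otherwise.

\emph{Step 1: the enhancement is short.} The enhanced coefficients $(c_1,c_2,\gamma)$ sum to one, because $\la R(\tilde X),a_1\ra=\lambda+o(1)>0$. Put $\hat X:=X+(1-\|X\|_*)a_1$. Since $f(\tilde X)\le f(\hat X)$,
\[
\tfrac12\|\Phi(\tilde X-\hat X)\|^2\le\la R(\hat X),\tilde X-\hat X\ra .
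\]
The coefficient changes from $\hat X$ to $\tilde X$ sum to zero, and the products of $R(\hat X)$ with the three atoms differ by $O(g)$. By (T3), the images of the three atoms under $\Phi$ are uniformly independent. So the coefficients change by $O(e)$, and $f(\hat X)-f(\tilde X)=O(e^2)$. In particular, $c_1,c_2>0$.

We also have $\gamma>0$. Otherwise $\tilde X-\hat X$ is a multiple of $a_1-a_2$, and the equation $\la R(\tilde X),a_1-a_2\ra=0$ and (T2) give $\tilde X-X=O(e^{5/4})$. The new atom $a$ would then satisfy $\la R(\tilde X),a-\tilde X\ra=g-O(e^{5/4})>0$, contradicting optimality. Thus all three coefficients are positive, and the form $S$ at $\tilde X$ takes the value $g(\tilde X)$ at each of $x_1,x_2,p$.

\emph{Step 2: the truncation is negligible.} The vector $p$ is within $O(\sqrt e)$ of the span of $x_1,x_2$. So the components $u_\perp,v_\perp$ of the new atom outside the singular subspaces of $X$ are $O(\sqrt e)$, and $\la a_1+a_2,a\ra=1-O(e)$. The matrix $\tilde X$ has rank at most three, and the product of its three largest singular values is $c_1c_2\gamma|u_\perp||v_\perp|$. Hence $\sigma_3(\tilde X)=O(e^2)$. Also $\|\tilde X\|_*\ge\la a_1+a_2,\tilde X\ra=1-O(e^2)$. It follows that $X^+=\tilde X+O(e^2)=X+O(e)$, and
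\begin{gather}
1-\|X^+\|_*=O(e^2),\qquad e-e^+\lesssim1-\|X\|_*+e^2,\label{eq:slow}\\
S^+(x)=g^++O(e^2)\quad\text{for }x\in\{x_1,x_2,p\}.\label{eq:three}
\end{gather}
In particular, $e^+=(1-o(1))e$ and $g^+=O(e)$.

\emph{Step 3: (T1) and (T2) persist.} The function $\sqrt{S^+}$ is a seminorm, and $x_i^+=x_i+O(e)$. So \eqref{eq:three} gives $S^+(x_i^+)=g^++O(e^{3/2})$. With \eqref{eq:slow}, this is (T2) for $X^+$.

Next consider the quadratic form $\beta^+\la x,q^+\ra^2-g^+|x|^2$ on the range of $P^+$. By \eqref{eq:S} and \eqref{eq:three}, its value at $P^+x$ is $-|B^+x|^2+O(e^2)$ for $x\in\{x_1,x_2,p\}$. For small $\varepsilon_0$, these values are $O(e)$ with a constant independent of $\Lambda$. The three projected vectors have length $1-o(1)$ and are pairwise uniformly nonparallel, by (T3). The whole form is therefore $O(e)$, again independently of $\Lambda$. Its value at $p^+$ is $-g^+$. This gives (T1) for $X^+$ when $\Lambda$ is large.

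\emph{Step 4: (T3) persists.} Since $Bp=0$, we have $|B^+p|=O(e)$. By \eqref{eq:three},
\[
\beta^+\la p,q^+\ra^2=g^++O(e^2),\qquad\beta^+\la x_i,q^+\ra^2\le g^++O(e^2).
\]
Thus $\beta^+>e^+/2$ and $\la x_i,q^+\ra^2\le\la p,q^+\ra^2+O(e)$. In terms of angles between lines,
\begin{equation}\label{eq:angle}
\angle(p^+,x_i)\le\angle(p^+,p)+o(1),\qquad i=1,2 .
\end{equation}
Suppose that $k^+\ge4/5$. Then \eqref{eq:kd} and (T2) at $X^+$ give $d^+\ge e/3$. Lipschitz continuity gives $d-d^+=O(e^{3/2})$, so \eqref{eq:kd} and (T2) at $X$ force $k>0$. Up to $o(1)$, we now have $\angle(p,x_1)\le45^\circ$ and $\angle(p^+,x_1)\le\frac12\arccos\frac45<19^\circ$. Hence $\angle(p^+,p)\le64^\circ$ and $\angle(p^+,x_2)\ge71^\circ$, contradicting \eqref{eq:angle}. The case $k^+\le-4/5$ is symmetric.

A run that starts trapped therefore stays trapped. By \eqref{eq:slow}, $e_t-e_{t+1}=O(e_t^2)$ for $t\ge1$. The increments of $1/e_t$ are then bounded, so $e_T=\Omega(1/T)$.

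\emph{Step 5: trapped matrices exist near $X^*$.} Consider $X=Q_\theta\diag(M,0)$ with $\theta>0$, where $M$ is symmetric, has trace one, and is close to $\Sigma$. Let $G(\theta,M)$ be the traceless symmetric part of $(Q_\theta^TR(X))^{11}$. It vanishes at $(0,\Sigma)$ and is affine in $M$. Its linear part is uniformly invertible for small $\theta$, because $\Phi$ is injective on $\F$. So $G(\theta,M_\theta)=0$ for some $M_\theta=\Sigma+O(\theta)$. Let $\xi_1,\xi_2$ be the unit eigenvectors of $M_\theta$. Fix a large constant $A$, and choose $M=M_\theta+O(A\theta^2)$ with
\[
G(\theta,M)=A\theta^2(\xi_1\xi_2^T+\xi_2\xi_1^T).
\]
For small $\theta$ we have $\|X\|_*=1$ and, by \eqref{eq:split}, $e\asymp\theta^2$ with constants independent of $A$.

The unit vectors in the span of $x_1,x_2$ are $x=(Q_\theta\xi;\xi)/\sqrt2$, with $\xi$ a unit vector in the first two coordinates. On them, $S(x)=\text{const}-\xi^TG\xi$. The eigenvectors of $M$ are within $O(A\theta^2)$ of $\xi_1,\xi_2$, so $S(x_1)-S(x_2)=O(A^2\theta^4)$, which gives (T2). Comparing the range of $S$ on these vectors with \eqref{eq:S} gives $\beta=(2A+O(1))\theta^2$. Then \eqref{eq:kd} gives $|k|\lesssim1/A$, so (T3) holds for large $A$. Finally, $g\le\beta+O(e)$, which gives (T1) when $\Lambda$ is a large multiple of $A$. Letting $\theta\to0$ completes the proof. \qed

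\subsection{Proof of Proposition~\ref{prop:lin}}

(a) Here $\A^*=\{X^*\}$, so Lemmas~\ref{lem:geo} and~\ref{lem:fwd} give $\|a_{t+1}-X_t\|^2\lesssim g_t$. The line search then gives $\Delta_t\gtrsim g_t\ge e_t$.

(b) Use the notation $p,S,B$ above, for general $r$. Let $\varepsilon$ be small, and let $j<t$ be iterations with errors in $(\varepsilon/2,\varepsilon]$. The atom $p_j$ selected at $X_j$ is in the basis of $X_t$, so exact enhancement gives $S_t(p_j)\ge g_t$. Since $B_jp_j=0$, Lemma~\ref{lem:geo}(iii) yields
\[
g_t\le S_t(p_j)\le(\mu_1-\mu_r)|p_j-p_t|^2+|B_tp_j|^2\lesssim g_t|p_j-p_t|^2+\|X_j-X_t\|^2 .
\]
As $g_t>\varepsilon/2$, the points $(p_t,(X_t-X^*)/\sqrt\varepsilon)$ are uniformly separated. They lie in a fixed bounded set. The error therefore halves within a bounded number of iterations. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Scale to $\tau=2$. Identify $X$ with the pair $(z,w)\in\mathbb C^2$ for which $X\xi=z\xi+w\bar\xi$ on $\R^2=\mathbb C$, and use the real inner product on $\mathbb C$. Then
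\[
\|X\|_*=2\max(|z|,|w|),\qquad f=|z-y_1|^2+|w-y_2|^2,
\]
where $y_1=(Y_1+Y_2)/2>1$ and $y_2=(Y_1-Y_2)/2\in(0,1)$. The solution is $(1,y_2)$, and $\lambda=y_1-1$. The claimed limit is $\lambda^2/(2y_1^2)$.

After multiplication by $\tau$, the atoms are the pairs of unit complex numbers, and we normalize the weights to sum to at most one. If $|z|>|w|>0$, the SVD atoms are $(\zeta,\pm u)$, with $\zeta=z/|z|$ and $u=w/|w|$. If $\rho:=|y_2-w|>0$, the oracle returns $(\zeta',v)$, with $\zeta'=(y_1-z)/|y_1-z|$ and $v=(y_2-w)/\rho$.

At small error the weights sum to one after enhancement, and truncation replaces the basis by the SVD without moving the iterate, as shown above. An iteration from an SVD time thus minimizes $f$ over
\begin{equation}\label{eq:step}
z^+=(1-\gamma)\zeta+\gamma\zeta',\qquad w^+=bu+\gamma v,\qquad\gamma\ge0,\quad|b|\le1-\gamma .
\end{equation}
Below, $o(1)$ and $\sim$ refer to the error tending to zero. Call an iterate at an SVD time \emph{transversal} if $\theta:=\arg z\ne0$, and $y_2-w$ is nonzero and makes an angle of at least $30^\circ$ with the real axis.

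\emph{A transversal iterate of small error leads to \eqref{eq:limit}.} We have $u=1+o(1)$ and $w^+=y_2+o(1)$. Transversality then forces $\gamma=o(1)$ and $b=y_2+o(1)$, so the bound on $b$ is inactive. Since $\arg\zeta'\sim-\theta/\lambda$,
\begin{equation}\label{eq:theta}
\theta^+=\theta\big(1-(1+o(1))\gamma y_1/\lambda\big),\qquad1-|z^+|=O(\gamma\theta^2).
\end{equation}
Also $\arg(y_1-z^+)\sim-\theta/\lambda$, and therefore
\[
\Gamma:=\la y_1-z^+,\zeta'-\zeta\ra\sim\frac{y_1^2\theta^2}{2\lambda}>0 .
\]
Let $v^\perp$ be the component of $v$ orthogonal to $u$, and put $\nu:=|v^\perp|$. Optimality in $b$ gives $y_2-w^+=(\rho-\gamma)v^\perp$. Optimality in $\gamma$ gives $\Gamma+(\rho-\gamma)\nu^2\le0$. This forces $\gamma>0$, so equality holds, and
\begin{equation}\label{eq:gamma}
\gamma=\rho+\Gamma/\nu^2,\qquad\rho^+=\Gamma/\nu>0 .
\end{equation}
The new residual $y_2-w^+$ is nonzero and orthogonal to $u$, and $\theta^+\ne0$. Hence all later iterates are transversal, and $\nu_t\to1$.

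By \eqref{eq:theta}, $\theta_{t+1}\sim\theta_t$. So \eqref{eq:gamma} gives $\gamma_t\sim\Gamma_{t-1}+\Gamma_t\sim y_1^2\theta_t^2/\lambda$. Substituting in \eqref{eq:theta},
\[
\theta_{t+1}^{-2}-\theta_t^{-2}\to2y_1^3/\lambda^2 .
\]
Finally,
\[
e_t=2y_1(1-\cos\theta_t)+O(1-|z_t|)+\rho_t^2\sim y_1\theta_t^2\sim\frac{\lambda^2}{2y_1^2\,t}.
\]
It remains to reach a transversal iterate of small error in each case.

\emph{Case (a).} The hypothesis says that $z_t$ and $w_t$ are nonreal for large $t$. If a sufficiently late step \eqref{eq:step} has $|b|<1-\gamma$, then $y_2-w^+$ is nonzero and orthogonal to $u$, and the new iterate is transversal. Otherwise all late steps have $|b|=1-\gamma$. Then $|w^+|\ge1-2\gamma$, so $\gamma$ is bounded away from zero. But
\[
\im w^+=\big(b/|w|-\gamma/\rho\big)\im w,
\]
and the factor tends to $-\infty$. This contradicts $0\ne\im w_t\to0$.

\emph{Case (b).} The initial atom is $(\zeta_0,v_0)=(\exp(i\theta_0),\exp(i\psi_0))$, where $\theta_0=\phi-\phi'$ and $\psi_0=\phi+\phi'$. Thus $0<|\theta_0|<\psi_0$. All limits are now taken as $\psi_0\to0$.

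The first selected atom $(\zeta_1,v_1)$ has $\arg\zeta_1\sim-\theta_0/\lambda$ and $\arg(-v_1)\sim\psi_0/(1-y_2)$. The two atoms tend to $(1,\pm1)$. So the enhanced error tends to zero, and the weights tend to $(1\pm y_2)/2$. The error of the rank-one candidate tends to $\lambda(1-y_2)+(1-y_2)^2/2$ for plain truncation, and to $(1-y_2)^2$ for rescaled truncation. Both exceed the limiting threshold $\eta(1-y_2)^2$, so the two atoms are kept. We obtain
\[
\im w_1\sim y_2\psi_0/2,\qquad\im z_1\sim\chi\theta_0,\qquad\chi:=\frac{1+y_2}{2}-\frac{1-y_2}{2\lambda}.
\]
The hypothesis $y_1(1+y_2)\ne2$ says that $\chi\ne0$. Optimality of the weights gives
\[
\la y_2-w_1,v_0-v_1\ra=\la y_1-z_1,\zeta_1-\zeta_0\ra=O(\theta_0^2)=o(\psi_0).
\]
The second selected atom therefore has $v_2\to-i$ and $\arg\zeta_2\sim-\chi\theta_0/\lambda$.

Its enhanced weight is positive, because the error strictly decreases and $X_1$ was optimal for the first two atoms. That weight tends to zero, because $w_2\to y_2$. Hence $\im z_2\sim\chi\theta_0\ne0$. All three weights are positive, so for $j=0,1$,
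\[
\la y_2-w_2,v_j-v_2\ra=\la y_1-z_2,\zeta_2-\zeta_j\ra=h_j+o(\theta_0^2),\qquad h_j:=\tfrac\lambda2(\arg\zeta_j-\arg\zeta_2)^2 .
\]
Here $h_0,h_1\ge0$ and $h_0+h_1\asymp\theta_0^2$. Since $v_0-v_2\to1+i$ and $v_1-v_2\to-1+i$, we find
\[
y_2-w_2=\tfrac12(h_0-h_1)+\tfrac i2(h_0+h_1)+o(\theta_0^2).
\]
This is nonzero and makes an angle of at least $45^\circ-o(1)$ with the real axis. The backward step now replaces the three atoms by the SVD. Thus $X_2$ is transversal, and its error tends to zero with $\psi_0$. \qed

\begin{thebibliography}{99}
\bibitem{fw} M. Frank and P. Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Res. Logist. Quart.}, vol. 3, 1956.
\bibitem{rsw} N. Rao, P. Shah, and S. Wright, ``Forward-backward greedy algorithms for atomic norm regularization,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015; arXiv:1404.5692.
\bibitem{cc} M. D. Canon and C. D. Cullum, ``A tight upper bound on the rate of convergence of Frank-Wolfe algorithm,'' \emph{SIAM J. Control}, vol. 6, 1968.
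\bibitem{gm} J. Gu\'elat and P. Marcotte, ``Some comments on Wolfe's `away step','' \emph{Math. Program.}, vol. 35, 1986.
\bibitem{lj} S. Lacoste-Julien and M. Jaggi, ``On the global linear convergence of Frank-Wolfe optimization variants,'' in \emph{NIPS}, 2015.
\bibitem{jaggi} M. Jaggi, ``Revisiting Frank-Wolfe: Projection-free sparse convex optimization,'' in \emph{ICML}, 2013.
\bibitem{lan} G. Lan, ``The complexity of large-scale convex programming under a linear optimization oracle,'' arXiv:1309.5550, 2013.
\bibitem{pok} S. Pokutta, ``Smoothness of the feasible set does not accelerate linear-oracle methods,'' arXiv:2611.39621, 2026.
\bibitem{halbey} J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta, ``Lower bounds for Frank-Wolfe on strongly convex sets,'' arXiv:2602.04378, 2026.
\bibitem{t4} ``The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets,'' arXiv:2612.16902, 2026.
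\bibitem{fgm} R. M. Freund, P. Grigas, and R. Mazumder, ``An extended Frank-Wolfe method with `in-face' directions, and its application to low-rank matrix completion,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{g1} D. Garber, ``Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity,'' \emph{Math. Program.}, 2023.
\bibitem{ding} L. Ding, Y. Fei, Q. Xu, and C. Yang, ``Spectral Frank-Wolfe algorithm: Strict complementarity and linear convergence,'' in \emph{ICML}, 2020.
\bibitem{g2} D. Garber, ``A randomized linearly convergent Frank-Wolfe-type method for smooth convex minimization over the spectrahedron,'' arXiv:2503.01441, 2025.
\bibitem{g3} D. Garber, ``Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity,'' arXiv:2608.09569, 2026.
\bibitem{bredies} K. Bredies, M. Carioni, S. Fanzon, and D. Walter, ``Asymptotic linear convergence of fully-corrective generalized conditional gradient methods,'' arXiv:2110.06756, 2021.
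\end{thebibliography}

\end{document}
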